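# Depth-Optimal Algorithms for Convex Nested Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Lan showed that convex nested stochastic composite optimization (NSCO) with a fixed number $k$ of layers needs only $\mathcal O(1/\epsilon^2)$ oracle calls. This paper studies how the complexity depends on the depth and on the noise and curvature of each layer. We give a method whose cost has two terms: the one-layer complexity multiplied by $k\log^3k$, and the cost of a single estimate of the layer values. With unit problem constants, it makes $\mathcal O(k^2/\epsilon^2)$ calls in total for arbitrary non-smooth layers, and $\mathcal O(k^3/\epsilon)$ calls for strongly convex problems with smooth outer layers. The corresponding totals for the stochastic sequential dual method are $\mathcal O(k^5/\epsilon^2)$ and $\mathcal O(k^4/\epsilon)$. We prove that both new bounds are optimal for randomized algorithms, up to absolute constants. For general constants, and outside a nearly affine regime, the lower bound matches the upper bound except for the factor $\log^3k$ in the first term.

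## 1 Introduction

### 1.1 Motivation

Nested expectations occur in risk-averse optimization and in reinforcement learning. They lead to the NSCO problem

$$f_*:=\min_{x\in X}\{f(x):=f_1\circ f_2\circ\dots\circ f_k(x)+u(x)\},\tag{1.1}$$

where each layer is known only through noisy values and Jacobians. The chain rule does not give an unbiased subgradient, because the points at which the Jacobians should be evaluated are unknown.

The first methods for (1.1) tracked these points by moving averages [13, 14], and their exponent of $1/\epsilon$ grew with $k$. Zhang and Lan [16] removed this growth for convex layers satisfying a monotonicity condition. Their stochastic sequential dual (SSD) method takes $\mathcal O(k^3/\epsilon^2)$ iterations, or $\mathcal O(k^2/\epsilon)$ under strong convexity and outer smoothness [16, Table 2, Theorems 4 and 6]. Each iteration makes $k(k+1)/2$ oracle calls.

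The journal version [17] extends the order $1/\epsilon^2$ to general non-smooth layers. It also shows that strong convexity cannot improve this order when an outer layer is non-smooth. Related primal-dual methods for two layers appear in [12]. Variance reduction gives the one-layer orders in $\epsilon$ without layerwise convexity, but it requires mean-square smoothness of the samples [7]. For recent progress on smooth nonconvex problems, see [8].

These results settle the exponent of $\epsilon$ in the setting of [16]. To our knowledge, they do not identify the cost of depth, which is the subject of this paper.

**Table 1.** Total oracle calls for unit problem constants and small $\epsilon\le 1/k$.

| Problem | Outer layers | SSD [16] | This paper | Lower bound |
|---|---|---|---|---|
| Convex | Non-smooth | $k^5/\epsilon^2$ (†) | $k^2/\epsilon^2$ | $k^2/\epsilon^2$ |
| Convex | Smooth | $k^5/\epsilon^2$ | $k\log^3k/\epsilon^2+k^3/\epsilon$ | $k/\epsilon^2+k^3/\epsilon$ |
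| Strongly convex | Non-smooth | $k^5/\epsilon^2$ (†) | $k^2/\epsilon^2$ | $k^2/\epsilon^2$ |
| Strongly convex | Smooth | $k^4/\epsilon$ | $k^3/\epsilon$ | $k^3/\epsilon$ |

(†) In [16], a non-smooth layer with a noisy input must have extra structure, such as being smoothable.

### 1.2 Contributions

First, we solve (1.1) with

$$\mathcal O\big(k\log^3k\cdot\mathcal N(\epsilon)+\mathcal V(\epsilon)\big)$$

calls, where the hidden constant is absolute (Theorem 2). Here $\mathcal N$ is the complexity of a one-layer problem and $\mathcal V$ is the cost of value noise; both are defined in (1.2). When the outer layers are smooth, $\mathcal V$ is of order $1/\epsilon$ even without strong convexity, whereas value noise costs $1/\epsilon^2$ in [16, Theorems 1 and 4]. The condition number that multiplies the bounds of [16, Theorems 2 and 6] also disappears.

Second, we prove a lower bound of order $k\mathcal N+\mathcal V$ (Theorem 3). It omits only the value noise of layers whose outer layers are all nearly affine.

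The analysis rests on two facts. Centered errors in different layers add in squares, uniformly in $x$, even when the layers are non-smooth (Proposition 2). Moreover, the total variance created by passing a displacement through all the layers does not depend on $k$ (Proposition 4).

Several tools come from earlier work:

- Auxiliary layer inputs with multipliers are used in [17], and perturbation functions are classical [9].
- Jacobian corrections of tracked values appear in [2, 3, 10].
- Sampling a derivative at a random point of a segment is used in [4, 15].
- Dyadic trees of estimates appear in [5], and for variance reduction in [1].
- Restarting follows [6], and one lower bound uses Assouad's method [11].

Two limitations should be noted. We do not know whether the factor $\log^3k$ is necessary. Also, our bounds use products of second-moment bounds on the Jacobians. They do not replace the accelerated bounds of [16] for problems whose layers are all smooth or smoothable and whose Jacobians are nearly exact.

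Section 2 develops a perturbation reformulation. Section 3 presents the method, and Sections 4 and 5 analyze it. Section 6 proves the lower bounds, Section 7 treats two special cases, and Section 8 concludes.

### 1.3 Notations & Terminology

Throughout, $k\ge2$ and $\|\cdot\|$ is the Euclidean or operator norm. The set $X$ is convex and compact, with diameter at most $D$. The function $u$ is known, continuous and $\alpha$-strongly convex on $X$, with $\alpha\ge0$. Its proximal map on $X$ is available.

**Assumption 1.** Every component of $f_i:\mathbb R^{n_i}\to\mathbb R^{n_{i-1}}$ is convex, and $n_0=1$. The rows of $f_i'(y)$ are fixed measurable selections of subgradients. A call to layer $i$ at $y$ uses fresh randomness $\xi$ and returns unbiased estimates of $f_i(y)$ and $f_i'(y)$ satisfying

$$\mathbb E\|f_i(y,\xi)-f_i(y)\|^2\le\sigma_i^2,\qquad \mathbb E\|f_i'(y,\xi)\|^2\le M_i^2,\qquad M_i>0.$$

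**Assumption 2.** If $f_i$ is not affine, then $f_1'(y_1)\cdots f_{i-1}'(y_{i-1})\ge0$ componentwise for all $y_1,\dots,y_{i-1}$.

Both follow from the standing assumptions of [16]. Assumption 2 is implied by the usual *composition rule*: for each $i<k$, either $f_i$ is componentwise nondecreasing or $f_{i+1},\dots,f_k$ are all affine. Put $\chi=1$ if this rule holds, and $\chi=k$ otherwise.

Let $L_i\in[0,\infty]$ be a Lipschitz constant of $f_i'$, with $L_i=\infty$ for a non-smooth layer. Write $M_{1:i}=M_1\cdots M_i$, $M_{1:0}=1$ and $M=M_{1:k}$. Set

$$\bar\sigma_i=M_{1:i-1}\sigma_i,\qquad \Lambda_i=\chi\sum_{j<i}\frac{M_{1:j-1}L_j}{M_{1:j}^2},\qquad \lambda_i=\min\{\Lambda_i,1/\epsilon\},$$

and define

$$\mathcal N(\epsilon)=\min\Big\{\frac{M^2D^2}{\epsilon^2},\frac{M^2}{\alpha\epsilon}\Big\},\qquad 
\mathcal V(\epsilon)=\frac1\epsilon\Big(\sum_{i=2}^k\bar\sigma_i\sqrt{\lambda_i}\Big)^2.\tag{1.2}$$

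A random point $\bar x\in X$ is *$\epsilon$-optimal* if $\mathbb Ef(\bar x)-f_*\le\epsilon$.

Replace $f_i(y)$ by $M_{1:i-1}f_i(y/M_{1:i})$, $X$ by $MX$, and $u(x)$ by $u(x/M)$. This gives an equivalent problem with the same $\mathcal N$, $\mathcal V$ and $\Lambda_i$. **In all algorithms, propositions and proofs we therefore take $M_i=1$.** Each $f_i$ is then 1-Lipschitz, $\bar\sigma_i=\sigma_i$, and $\Lambda_i=\chi\sum_{j<i}L_j$.

## 2 Perturbation Reformulation

### 2.1 States and Residuals

A *state* $y=(y_1,\dots,y_k)$ is a list of layer inputs. Its *residual* $r(y)$ has the $k-1$ blocks

$$r_i(y)=y_i-f_{i+1}(y_{i+1}),\qquad i=1,\dots,k-1.$$

For such block vectors, put $\|d\|_1=\sum_i\|d_i\|\le\sqrt{k-1}\,\|d\|$. Let $\mathcal B=\{p:\|p_i\|\le1\text{ for all }i\}$.

Each pair $(x,d)$ determines a unique state with $y_k=x$ and $r(y)=d$. Define $F(x,d)=f_1(y_1)$ for this state, and let

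$$v(d)=\min_{x\in X}\{F(x,d)+u(x)\},\qquad \operatorname{gap}(x,d)=F(x,d)+u(x)-v(d).$$

Thus $\operatorname{gap}(x,0)=f(x)-f_*$. Associate with the state the row vectors $q_0=1$ and $q_i=q_{i-1}f_i'(y_i)$. Write $q=(q_1,\dots,q_{k-1})\in\mathcal B$ and $g=q_k$.

**Proposition 1.** *The pair $(g,q)$ is a subgradient of $F$ at $(x,d)$. Hence $F$ and $v$ are convex, and*

$$|F(x',d')-F(x,d)|\le\|x'-x\|+\|d'-d\|_1.\tag{2.1}$$

*Proof.* Let $y'$ be the state of $(x',d')$. Assumption 2 gives

$$q_{i-1}\big(f_i(y_i')-f_i(y_i)\big)\ge q_i(y_i'-y_i),$$

with equality for an affine layer. For $i<k$, the right side equals $q_i(d_i'-d_i)+q_i(f_{i+1}(y_{i+1}')-f_{i+1}(y_{i+1}))$. Chaining these relations proves the subgradient inequality, and hence convexity. Since $\|q_i\|\le1$, (2.1) follows. ∎

### 2.2 Uniform Sensitivity Bounds

We measure the effect of a perturbation $\zeta$ by

$$\omega(\zeta)=\sup_{x,d}\,[F(x,d+\zeta)-F(x,d)]-\inf_{x,d}\,[F(x,d+\zeta)-F(x,d)],$$

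$$\kappa(\zeta)=\sup_{x,d}\,[F(x,d+\zeta)+F(x,d-\zeta)-2F(x,d)].$$

Both functions are even and nonnegative, and $\omega$ is subadditive.

**Lemma 1.** *For $x\in X$ and all $d,\zeta$,*

$$\operatorname{gap}(x,d\pm\zeta)\le\operatorname{gap}(x,d)+\omega(\zeta),\qquad \operatorname{gap}(x,d\pm\zeta)\le2\operatorname{gap}(x,d)+\kappa(\zeta).$$

*Proof.* Replacing $d$ by $d\pm\zeta$ changes any difference $F(x,d)-F(x',d)$ by at most $\omega(\zeta)$. This gives the first bound. Convexity of $v$ gives

$$\operatorname{gap}(x,d+\zeta)+\operatorname{gap}(x,d-\zeta)\le2\operatorname{gap}(x,d)+\kappa(\zeta),$$

and both terms on the left are nonnegative. ∎

Call a square-integrable random $\zeta$ *centered* if $\mathbb E[\zeta_i\mid\zeta_{i+1},\dots,\zeta_{k-1}]=0$ for every $i$. To control the suprema for such $\zeta$, we use the componentwise recession functions

$$h_i(z)=\lim_{t\to\infty}\frac{f_i(y+tz)-f_i(y)}t.$$

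The quotient is nondecreasing in $t$. Since $f_i$ is 1-Lipschitz, the limit is finite and independent of $y$, and $h_i$ is 1-Lipschitz with $h_i(0)=0$. Moreover,

$$f_i'(y)z\le f_i(y+z)-f_i(y)\le h_i(z),\tag{2.2}$$

with equalities if $f_i$ is affine. Define

$$S_k(\zeta)=0,\qquad S_i(\zeta)=\zeta_i+h_{i+1}(S_{i+1}(\zeta)).$$

For centered $\zeta$, the two summands are orthogonal in $L^2$. Induction gives

$$\mathbb E\|S_i(\pm\zeta)\|^2\le\sum_{j\ge i}\mathbb E\|\zeta_j\|^2.\tag{2.3}$$

**Proposition 2.** *If $\zeta$ is centered, then $\mathbb E\,\omega(\zeta)\le2(\mathbb E\|\zeta\|^2)^{1/2}$.*

*Proof.* For the vectors $q_i$ of any state, (2.2) and Assumption 2 give $q_{i+1}z\le q_ih_{i+1}(z)$ for all $z$. Downward induction yields $\sum_{j=i}^{k-1}q_j\zeta_j\le q_iS_i(\zeta)$. Applying Proposition 1 at $(x,d+\zeta)$, we get

$$F(x,d+\zeta)-F(x,d)\le\langle q,\zeta\rangle\le\|S_1(\zeta)\|\qquad\text{for all }x,d.$$

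The same holds for $-\zeta$. Hence $\omega(\zeta)\le\|S_1(\zeta)\|+\|S_1(-\zeta)\|$, and (2.3) applies. ∎

**Proposition 3.** *Suppose that $\zeta$ is centered, $\Lambda_l<\infty$, and $\zeta_i=0$ for $i\ge l$. Then*

$$\mathbb E\,\kappa(\zeta)\le2\sum_{i<l}\Lambda_{i+1}\mathbb E\|\zeta_i\|^2.$$

*Proof.* Let $y$ and $y+z$ be the states of $(x,d)$ and $(x,d+\zeta)$. Then $z_i=0$ for $i\ge l$. Repeating the chain in Proposition 1 with the smoothness inequality gives

$$F(x,d+\zeta)\le F(x,d)+\langle q,\zeta\rangle+\tfrac12\sum_{i<l}L_i\|z_i\|^2.\tag{2.4}$$

Suppose first that the composition rule holds. We claim that $-S_i(-\zeta)\le z_i\le S_i(\zeta)$. This is clear for $i=k$. By (2.2),

$$\zeta_i-h_{i+1}(-z_{i+1})\le z_i\le\zeta_i+h_{i+1}(z_{i+1}).$$

If $f_{i+1}$ is nondecreasing, then so is $h_{i+1}$, and the claim passes from $i+1$ to $i$. Otherwise all layers inside $f_{i+1}$ are affine. Then $z_{i+1}=S_{i+1}(\zeta)=-S_{i+1}(-\zeta)$, and the claim again follows. Thus

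$$\|z_i\|^2\le Y_i:=\|S_i(\zeta)\|^2+\|S_i(-\zeta)\|^2.$$

Without the composition rule, use $\|z_i\|\le\sum_{j\ge i}\|\zeta_j\|$ and take $Y_i=k\sum_{j\ge i}\|\zeta_j\|^2$.

In both cases $Y_i$ is even in $\zeta$, does not depend on $(x,d)$, and satisfies $\mathbb EY_i\le2\chi\sum_{j\ge i}\mathbb E\|\zeta_j\|^2$. Adding (2.4) for $\zeta$ and $-\zeta$ gives $\kappa(\zeta)\le\sum_{i<l}L_iY_i$. Take expectations and exchange the sums. ∎

## 3 Anchoring and Tracking Framework

The method first samples function values to build an initial state. It then minimizes the problem perturbed by the residual of that state, using only Jacobian samples.

### 3.1 Anchoring

**Algorithm 1: Anchor$(x,\epsilon)$**

1. Set $y_k=x$ and $B=\sum_{i=2}^k\sigma_i\sqrt{\lambda_i}$.
2. For $i=k,\dots,2$, let $y_{i-1}$ be the mean of $N_i=\max\{1,\lceil25B\sigma_i\sqrt{\lambda_i}/\epsilon\rceil\}$ samples $f_i(y_i,\xi)$.
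3. Return $y$.

**Lemma 2.** *Algorithm 1 makes at most $k+25\mathcal V(\epsilon)$ calls. There is a random $\mathcal E\ge0$ with $\mathbb E\mathcal E\le\epsilon/2$ such that, simultaneously for all $x'\in X$,*

$$\operatorname{gap}(x',0)\le2\operatorname{gap}(x',r(y))+\mathcal E,\qquad 
\operatorname{gap}(x',r(y))\le2\operatorname{gap}(x',0)+\mathcal E.$$

*Proof.* The count is immediate. The residual $\zeta=r(y)$ is centered, and

$$\sum_{i=2}^k\lambda_i\mathbb E\|\zeta_{i-1}\|^2\le\sum_{i=2}^k\frac{\lambda_i\sigma_i^2}{N_i}\le\frac\epsilon{25}.$$

Let $l$ be the largest index with $\Lambda_l\le1/\epsilon$; it exists because $\Lambda_1=0$. Split $\zeta=\zeta'+\zeta''$, where $\zeta'$ keeps the blocks $i<l$. Both parts are centered.

Proposition 3 gives $\mathbb E\kappa(\zeta')\le2\epsilon/25$. Since $\lambda_i=1/\epsilon$ for $i>l$, we have $\mathbb E\|\zeta''\|^2\le\epsilon^2/25$. Proposition 2 then gives $\mathbb E\omega(\zeta'')\le2\epsilon/5$. Set $\mathcal E=\kappa(\zeta')+\omega(\zeta'')$. By Lemma 1,

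$$\operatorname{gap}(x',d\pm\zeta)\le\operatorname{gap}(x',d\pm\zeta')+\omega(\zeta'')\le2\operatorname{gap}(x',d)+\mathcal E$$

for every $d$. This contains both claims. ∎

### 3.2 Moving and Comparing States

For $a,a'\in\mathbb R^{n_i}$, an *increment sample* is

$$\Gamma_i(a,a')=f_i'\big(a+\theta(a'-a),\xi\big)(a'-a),\qquad\theta\sim\mathrm{Unif}[0,1].$$

A convex function on a line is the integral of any selection of its subgradients. Therefore

$$\mathbb E\Gamma_i(a,a')=f_i(a')-f_i(a),\qquad\mathbb E\|\Gamma_i(a,a')\|^2\le\|a'-a\|^2.\tag{3.1}$$

We use two operations, always with fresh samples.

- **Move$(y,x',c,\ell)$** returns a state $y'$. Set $y_k'=x'$. For $i=k-1,\dots,1$, let $y_i'$ be $y_i+c_i$ plus the mean of $\ell+1$ samples $\Gamma_{i+1}(y_{i+1},y_{i+1}')$.
- **Compare$(y,y')$** returns the block vector $\hat\delta$ with $\hat\delta_i=y_i'-y_i-\Gamma_{i+1}(y_{i+1},y_{i+1}')$.

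**Proposition 4.** *Conditionally on the inputs, the following hold.*

*a) For $\ell\ge1$, Move gives $r(y')=r(y)+c+\zeta$, where $\zeta$ is centered and*

$$\mathbb E\|\zeta\|^2\le(\|x'-y_k\|+\|c\|_1)^2/\ell.$$

*b) Compare is unbiased for $\delta=r(y')-r(y)$, and*

$$\mathbb E\|\hat\delta-\delta\|^2\le(\|y_k'-y_k\|+\|\delta\|_1)^2.$$

*Proof.* Suppose that nonnegative numbers satisfy $e_i\le Z_{i+1}^2$ and $Z_i\le(Z_{i+1}^2-e_i)^{1/2}+b_i$ for $i<k$. The triangle inequality in $\mathbb R^2$ gives

$$\Big(Z_i^2+\sum_{j\ge i}e_j\Big)^{1/2}\le\Big(Z_{i+1}^2+\sum_{j>i}e_j\Big)^{1/2}+b_i.$$

Consequently,

$$\sum_ie_i\le\Big(Z_k+\sum_ib_i\Big)^2.\tag{3.2}$$

In both parts, put $z_i=y_i'-y_i$ and $a_i=f_{i+1}(y_{i+1}')-f_{i+1}(y_{i+1})$.

For a), we have $z_i=c_i+a_i+\zeta_i$, where $\zeta_i$ has mean zero given the samples of the inner layers. Let $Z_i^2=\mathbb E\|z_i\|^2$. By (3.1), $(\ell+1)\mathbb E\|\zeta_i\|^2\le Z_{i+1}^2-\mathbb E\|a_i\|^2$. Hence

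$$\mathbb E\|a_i+\zeta_i\|^2=\mathbb E\|a_i\|^2+\mathbb E\|\zeta_i\|^2\le Z_{i+1}^2-\ell\,\mathbb E\|\zeta_i\|^2.$$

Apply (3.2) with $e_i=\ell\,\mathbb E\|\zeta_i\|^2$ and $b_i=\|c_i\|$.

For b), we have $z_i=a_i+\delta_i$. By (3.1), $\hat\delta_i$ is unbiased and its variance $e_i$ is at most $\|z_{i+1}\|^2-\|a_i\|^2$. Apply (3.2) with $Z_i=\|z_i\|$ and $b_i=\|\delta_i\|$. ∎

In words, a layer can create variance only by shortening the mean displacement that it passes on.

### 3.3 The Tracking Algorithm

Moving each state from its predecessor would let the residuals accumulate. We instead use dyadic moves on the $\mathcal O(\log k)$ shortest and longest time scales. A multiplier controls the residual on the scales in between.

Let the horizon $T$ be a power of two, and let $m$ be the smallest power of two with $m\ge k^2$. Put

$$H=2\log_2(2m),\qquad\tau=\max\{1,T/m\},\qquad b=\min\{m,\tau\},$$

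$$\mathcal L=\{\ell\in\{1,2,4,\dots,T\}:\ \ell\le m\text{ or }\ell\ge\tau\}.$$

Then $|\mathcal L|\le H$, $H\ge6$ and $H=\mathcal O(\log k)$. For $1\le s\le T$, let $\ell(s)$ be the largest element of $\mathcal L$ dividing $s$. At most $T/\ell$ indices have $\ell(s)=\ell$, so

$$\sum_{s=1}^T\ell(s)\le HT.\tag{3.3}$$

Call $s$ *long* if $\tau\mid s$, *medium* if $m\mid s$ and $\tau\nmid s$, and *short* otherwise. A medium index has $\ell(s)=m$. For any other index, $\ell(s)$ is the largest power of two dividing $s$. Write $t_b=b\lfloor t/b\rfloor$ and $t_\tau=\tau\lfloor t/\tau\rfloor$.

The $x$-update penalizes the displacements that create sampling error. Define weights $w(j,s)$, for $0\le j<s\le T$, by adding three contributions:

1. weight $1$ on $(s-1,s)$, for every $s$;
2. weight $1/H$ on $(s-\ell,s)$, whenever $\ell\in\mathcal L$ divides $s$;
3. weight $m/\tau$ on each of $(s_\tau,s)$ and $(s,s_\tau+\tau)$, for every medium $s$.

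In each family, the weight entering a node $1\le s<T$ equals the weight leaving it. The total weight leaving node $0$ is at most $3$.

**Algorithm 2: Track$(y^0,R,T)$**

Set $x^0=y_k^0\in X$, $c^0=p^0=0$, and

$$\eta=\frac R{4H\sqrt T},\qquad\gamma=\frac{4\eta H}m,\qquad\beta=\frac1{8\gamma kT}.\tag{3.4}$$

For $t=0,\dots,T-1$, with $s=t+1$ and $\ell=\ell(s)$:

1. Set $\hat q_0^t=1$ and $\hat q_i^t=\hat q_{i-1}^tf_i'(y_i^t,\xi)$ for $i=1,\dots,k$. Put $\hat g^t=\hat q_k^t$ and $\hat q^t=(\hat q_1^t,\dots,\hat q_{k-1}^t)$.
2. Set $\hat d^t=\mathrm{Compare}(y^{t_\tau},y^{t_b})+c^t-c^{t_b}$.
3. Set $x^s=\arg\min_{x\in X}\big\{\eta(\langle\hat g^t,x\rangle+u(x))+\frac12\sum_{j<s}w(j,s)\|x-x^j\|^2\big\}$.
4. Set $c^s=0$ if $s$ is long, and $c^s=c^t-\gamma(\hat q^t-p^t)$ otherwise.
5. Set $p^s=\mathrm{Proj}_{\mathcal B}(p^t-\beta\hat d^t)$.
6. Set $y^s=\mathrm{Move}(y^{s-\ell},x^s,c^s-c^{s-\ell},\ell)$.

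Return $\bar x=\frac1T\sum_{s=1}^Tx^s$.

Step 3 is one proximal step, centered at a weighted mean. By (3.3), the algorithm calls each layer at most $(H+3)T$ times.

### 3.4 Gap Decomposition

Let $\mathcal F_t$ be the history before iteration $t$, including the possibly random $y^0$. Let $(g^t,q^t)$ be the subgradient of Proposition 1 at $y^t$. By independence, $(\hat g^t,\hat q^t)$ is unbiased for it given $\mathcal F_t$, and $\mathbb E\|\hat q_i^t\|^2\le1$.

Let $\zeta^s$ be the error of the move that produces $y^s$. Define

$$\Delta_s=\|x^s-x^{s-\ell(s)}\|+\|c^s-c^{s-\ell(s)}\|_1.$$

By Proposition 4, $\zeta^s$ is centered, has mean zero given everything before that move, and satisfies

$$\mathbb E\|\zeta^s\|^2\le\mathbb E\Delta_s^2/\ell(s)<\infty.\tag{3.5}$$

Let $\mathcal P(t)$ be the set of positive indices on the path $t\to t-\ell(t)\to\dots\to0$. This path has three parts. It clears the low binary digits of $t$, through short indices, until it reaches $t_b$. It then passes through medium indices to $t_\tau$. Finally it clears the digits of $t_\tau$, through long indices. In particular,

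$$s\in\mathcal P(t),\ s\text{ not medium}\quad\Longrightarrow\quad s\le t<s+\ell(s).\tag{3.6}$$

Summing Proposition 4a) along the path gives $r(y^t)=r(y^0)+d^t+e^t$, where

$$d^t=c^t+\sum_{s\in\mathcal P(t)\text{ medium}}\zeta^s,\qquad e^t=\sum_{s\in\mathcal P(t)\text{ not medium}}\zeta^s.$$

We have $d^0=0$, and $d^s=0$ for long $s$. For every other $s=t+1$,

$$d^s=d^t-\gamma(\hat q^t-p^t)+\mathbf 1\{s\text{ medium}\}\,\zeta^s.\tag{3.7}$$

Also $r(y^{t_b})-r(y^{t_\tau})=d^{t_b}$ and $d^t=d^{t_b}+c^t-c^{t_b}$. Proposition 4b) therefore gives

$$\mathbb E[\hat d^t\mid\mathcal F_t]=d^t,\qquad 
\mathbb E[\|\hat d^t-d^t\|^2\mid\mathcal F_t]\le2\|x^{t_b}-x^{t_\tau}\|^2+2(k-1)\|d^{t_b}\|^2.\tag{3.8}$$

Put $F_0(x,d)=F(x,r(y^0)+d)$, and let $x^\circ$ minimize $F_0(\cdot,0)+u$ over $X$. For $p\in\mathcal B$, define

$$G_t(p)=F_0(x^{t+1},d^t)+u(x^{t+1})-\langle p,d^t\rangle-F_0(x^\circ,0)-u(x^\circ).$$

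Let $\bar x^n$ and $\bar d^n$ be the averages of $x^{t+1}$ and $d^t$ over $t<n$. Convexity, the identity $\max_{p\in\mathcal B}\langle-p,\bar d^n\rangle=\|\bar d^n\|_1$, and (2.1) give

$$\max_{p\in\mathcal B}\sum_{t<n}G_t(p)\ge n\operatorname{gap}(\bar x^n,r(y^0))\ge0.\tag{3.9}$$

On the other hand, the definition of $\omega$ and Proposition 1 give

$$\begin{aligned}F_0(x^t,d^t)-F_0(x^\circ,0)&\le F_0(x^t,d^t+e^t)-F_0(x^\circ,e^t)+\omega(e^t)\\&\le\langle g^t,x^t-x^\circ\rangle+\langle q^t,d^t\rangle+\omega(e^t).\end{aligned}$$

Using (2.1) once more, we obtain

$$G_t(p)\le A_t+\langle q^t-p^t,d^t\rangle+\langle p^t-p,d^t\rangle+\omega(e^t),\tag{3.10}$$

where $A_t=\langle g^t,x^t-x^\circ\rangle+\|x^{t+1}-x^t\|+u(x^{t+1})-u(x^\circ)$.

## 4 Bounds on the Gap Components

We bound the four terms of (3.10) separately. Assume $\mathbb E\|x^0-x^\circ\|^2\le R^2$, fix $1\le n\le T$, and put

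$$U_n=\sum_{s=1}^n\mathbb E\|x^s-x^{s-\ell(s)}\|^2,\qquad V_n=\sum_{t<n}\mathbb E\|x^{t_b}-x^{t_\tau}\|^2,$$

$$Q_n=\sum_{s=1}^n\mathbb E\Delta_s^2,\qquad W=\max_{t\le T}\mathbb E\|d^t\|^2<\infty.$$

### 4.1 The Decision Variable

**Proposition 5.**

$$\sum_{t<n}\mathbb EA_t\le\frac{3R^2}{2\eta}+2\eta T-\frac{U_n}{2\eta H}-\frac{mV_n}{2\eta T}.$$

*Proof.* Let $s=t+1$. Optimality in Step 3 gives

$$\langle\hat g^t,x^s-x^\circ\rangle+u(x^s)-u(x^\circ)\le\frac1{2\eta}\sum_{j<s}w(j,s)\big(\|x^j-x^\circ\|^2-\|x^s-x^\circ\|^2-\|x^s-x^j\|^2\big).$$

By unbiasedness, $\mathbb EA_t$ exceeds the expectation of the left side by at most

$$\mathbb E\big[(\|\hat g^t\|+1)\|x^s-x^t\|\big]\le2\eta+\frac1{2\eta}\mathbb E\|x^s-x^t\|^2.$$

The first family of weights cancels the last term. Now sum over $s\le n$. Because the weights balance at each node, the distances to $x^\circ$ contribute at most $3R^2/(2\eta)$.

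The second family contributes a negative term of size at least $U_n/(2\eta H)$. If there are no medium indices, then $V_n=0$. Otherwise $\tau=T/m$, and each medium index equals $t_b$ for at most $m$ values of $t$. The third family then contributes a negative term of size at least $V_n/(2\eta\tau)=mV_n/(2\eta T)$. ∎

### 4.2 The Controlled Residual

**Proposition 6.**

$$\sum_{t<n}\mathbb E\langle q^t-p^t,d^t\rangle\le-\frac{\mathbb E\|d^n\|^2}{2\gamma}+4\eta HT+\frac{Q_n}{8\eta H}.$$

*Proof.* We have $\mathbb E\|\hat q^t-p^t\|^2\le4k$. By (3.5) and (3.7),

$$\mathbb E\|d^{t+1}\|^2\le\mathbb E\|d^t\|^2-2\gamma\,\mathbb E\langle q^t-p^t,d^t\rangle+4k\gamma^2+\mathbb E\Delta_{t+1}^2/m.$$

This also holds at a long index, since resetting to zero cannot increase the norm. Sum and divide by $2\gamma$. Finally, $2\gamma m=8\eta H$, and $2k\gamma\le4\eta H$ because $m\ge2k$. ∎

### 4.3 The Multiplier

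**Proposition 7.**

$$\mathbb E\max_{p\in\mathcal B}\sum_{t<n}\langle p^t-p,d^t\rangle\le32\eta HT+\frac{mV_n}{2\eta T}+\frac W{4\gamma}.$$

*Proof.* Every $p\in\mathcal B$ has $\|p\|^2\le k$. The projection in Step 5 and Young's inequality give, respectively,

$$\sum_{t<n}\langle p^t-p,\hat d^t\rangle\le\frac k{2\beta}+\frac\beta2\sum_{t<n}\|\hat d^t\|^2,$$

$$\Big\langle p,\sum_{t<n}(\hat d^t-d^t)\Big\rangle\le\frac k{2\beta}+\frac\beta2\Big\|\sum_{t<n}(\hat d^t-d^t)\Big\|^2.$$

The remaining sum $\sum_{t<n}\langle p^t,d^t-\hat d^t\rangle$ has mean zero. By orthogonality of martingale differences and (3.8), the quantity to be bounded is at most

$$\frac k\beta+\beta\sum_{t<n}\mathbb E\|\hat d^t\|^2\le\frac k\beta+2\beta V_n+2\beta kTW.$$

By (3.4) and $m\ge k^2$, we have $k/\beta\le32\eta HT$, $2\beta\le m/(2\eta T)$ and $2\beta kT=1/(4\gamma)$. ∎

### 4.4 The Dyadic Errors

**Proposition 8.**

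$$\sum_{t<n}\mathbb E\,\omega(e^t)\le8\eta H^2T+\frac{Q_n}{8\eta H},\qquad Q_n\le2U_n+256\eta^2H^2T.$$

*Proof.* Subadditivity of $\omega$, (3.6), Proposition 2 and (3.5) give

$$\sum_{t<n}\mathbb E\,\omega(e^t)\le\sum_{s\le n}\ell(s)\,\mathbb E\,\omega(\zeta^s)\le2\sum_{s\le n}\sqrt{\ell(s)\,\mathbb E\Delta_s^2}\le2\sqrt{HTQ_n}.$$

The last step uses Cauchy–Schwarz and (3.3). Young's inequality gives the first claim.

If $s$ is long, then $c^s=c^{s-\ell(s)}=0$. Otherwise $\ell(s)\le m$, and no reset occurs in $(s-\ell(s),s]$. Minkowski's inequality then gives

$$\mathbb E\|c^s-c^{s-\ell(s)}\|_1^2\le4k^2\gamma^2\ell(s)^2.$$

The sum of $\ell(s)^2$ over these indices is at most $T(1+2+4+\dots+m)\le2mT$. Thus $Q_n\le2U_n+16k^2\gamma^2mT$, and (3.4) gives the second claim. ∎

## 5 Convergence Analysis

### 5.1 The Perturbed Problem

**Theorem 1.** *Under Assumptions 1 and 2 with $M_i=1$, suppose that $\mathbb E\|x^0-x^\circ\|^2\le R^2$. Then Algorithm 2 makes at most $k(H+3)T$ calls, and*

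$$\mathbb E\operatorname{gap}(\bar x,r(y^0))\le\frac{25HR}{\sqrt T}.$$

*Proof.* Insert Propositions 5–8 into (3.10). The terms containing $Q_n$ add up to

$$\frac{Q_n}{4\eta H}\le\frac{U_n}{2\eta H}+64\eta HT.$$

The terms containing $U_n$ and $V_n$ therefore cancel. Since $H\ge6$, we have $2+100H+8H^2\le25H^2$. Hence, for every $n\le T$,

$$\mathbb E\max_{p\in\mathcal B}\sum_{t<n}G_t(p)+\frac{\mathbb E\|d^n\|^2}{2\gamma}\le K+\frac W{4\gamma},\qquad K:=\frac{3R^2}{2\eta}+25\eta H^2T.\tag{5.1}$$

The first term is nonnegative by (3.9). Dropping it and maximizing over $n$ gives $W/(4\gamma)\le K$. Now take $n=T$ in (5.1) and use (3.9) again. The expected gap is at most $2K/T$, and $K=12.25\,HR\sqrt T$. ∎

### 5.2 Convex and Strongly Convex Problems

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2 and for every $\epsilon>0$, an $\epsilon$-optimal solution of (1.1) can be computed with at most*

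$$C\left[k\log^3k\cdot\min\Big\{\frac{M^2D^2}{\epsilon^2},\frac{M^2}{\alpha\epsilon}\Big\}+\Big(\sum_{i=2}^k\bar\sigma_i\min\Big\{\frac1\epsilon,\sqrt{\frac{\Lambda_i}\epsilon}\Big\}\Big)^2\right]$$

*oracle calls in total. This equals $C[k\log^3k\cdot\mathcal N(\epsilon)+\mathcal V(\epsilon)]$.*

*Proof.* Let $x_u$ minimize $u$ over $X$, and let $x^*$ solve (1.1). Then

$$f(x_u)-f_*\le\|x_u-x^*\|-\frac\alpha2\|x_u-x^*\|^2\le\min\Big\{D,\frac1{2\alpha}\Big\}.\tag{5.2}$$

We may assume that $\epsilon$ is smaller than this minimum, since otherwise no calls are needed.

A *stage* with inputs $(x,\delta,R)$ computes $y^0=\mathrm{Anchor}(x,\delta)$ and returns $\bar x=\mathrm{Track}(y^0,R,T)$. Here $T$ is the smallest power of two with $T\ge(100HR/\delta)^2$. If $\mathbb E\|x-x^\circ\|^2\le R^2$, then Theorem 1 and Lemma 2 give

$$\mathbb Ef(\bar x)-f_*\le2\cdot\frac\delta4+\frac\delta2=\delta.$$

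When $R\ge\delta$, the stage costs $\mathcal O(kH^3R^2/\delta^2+\mathcal V(\delta))$ calls.

*Convex bound.* One stage with inputs $(x_u,\epsilon,D)$ costs $\mathcal O(kH^3D^2/\epsilon^2+\mathcal V(\epsilon))$.

*Strongly convex bound.* Let $J$ be the least integer with $2^J\epsilon\ge1/(2\alpha)$. Run stages with

$$\delta=2^{J-1}\epsilon,\ \dots,\ 2\epsilon,\ \epsilon\qquad\text{and}\qquad R^2=9\delta/\alpha.$$

Start the first stage at $x_u$, and each later stage at the previous output.

Suppose a stage starts with $\mathbb E\operatorname{gap}(x,0)\le2\delta$, as the first does by (5.2). Strong convexity and Lemma 2 give

$$\frac\alpha2\mathbb E\|x-x^\circ\|^2\le\mathbb E\operatorname{gap}(x,r(y^0))\le4\delta+\frac\delta2.$$

Thus $R$ is valid and the output is $\delta$-optimal, which continues the induction.

Since $\alpha\delta<1/2$, we have $R\ge\delta$ in every stage. Also $\mathcal V(2^j\epsilon)\le2^{-j}\mathcal V(\epsilon)$. The costs therefore sum to $\mathcal O(kH^3/(\alpha\epsilon)+\mathcal V(\epsilon))$.

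Use the cheaper of the two procedures. ∎

## 6 Lower Complexity Bounds

Fix $k$, $D$, $\alpha$ and the constants $M_i,\sigma_i,L_i$. Consider all problems, in all dimensions, that satisfy Assumption 1 and the composition rule with these constants. An algorithm may be randomized, knows $X$ and $u$, and chooses layers and query points adaptively.

Set $C_0=14400$ and

$$I=\Big\{i\ge2:\ \Lambda_i\ge C_0\max\Big\{\frac\epsilon{M^2D^2},\frac\alpha{M^2}\Big\}\Big\}.$$

Let $\mathcal V_I$ be $\mathcal V$ with its sum restricted to $I$. An index is omitted only if the layers outside it have small total curvature. If $\alpha=0$, then $\mathcal V_I=\mathcal V$ for all small $\epsilon$.

**Theorem 3.** *Suppose that $\mathcal N(\epsilon)\ge C_0$. If an algorithm makes at most $Q$ calls and returns an $\epsilon$-optimal solution for every problem in this class, then*

$$Q\ge\frac1{C_0}\max\{k\,\mathcal N(\epsilon),\ \mathcal V_I(\epsilon)\}.$$

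The next two subsections prove the two bounds, each with its own local notation. In both, $X$ is the ball of radius $D/2$ about the origin, and $\hat x$ is the output.

### 6.1 Jacobian Noise

Suppose that $Q\le k\mathcal N/C_0$. We construct affine layers with exact values. Put

$$\rho=(1+1/k)^{-1/2},\qquad G=16/\sqrt{\mathcal N},\qquad s=\frac G{\rho^k\sqrt k},\qquad\pi=ks^2.$$

Since $\rho^{2k}\ge1/e$, we have $\pi\le256e/\mathcal N\le1$ and $\pi Q\le k/8$.

*The instance.* Draw $a_1,\dots,a_k$ independently and uniformly from the sphere of radius $s$ in $\mathbb R^n$, where $n>8Q$. For blocks $x_j\in\mathbb R^n$, define

$$f_i(x_1,\dots,x_i,t)=\rho\,(x_1,\dots,x_{i-1},\ t+\langle a_i,x_i\rangle),$$

with the input $t$ omitted for $i=k$.

The Jacobian oracle replaces $a_i$ by $\hat a_i$, which equals $a_i/\pi$ with probability $\pi$ and $0$ otherwise. In the first case we say that $a_i$ is *revealed*. The sampled Jacobian has orthogonal rows, so its expected squared norm is at most $\rho^2(1+s^2/\pi)=1$.

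With $u=\frac\alpha2\|\cdot\|^2$ and $a=(a_1,\dots,a_k)$, the objective is $\rho^k\langle a,x\rangle+\frac\alpha2\|x\|^2$. Its minimum is $-\Psi(G)$, where

$$\Psi(G)=\max_{0\le r\le D/2}\Big(Gr-\frac\alpha2r^2\Big)\ge\min\Big\{\frac{GD}4,\frac{G^2}{2\alpha}\Big\}\ge4\epsilon.$$

*What the algorithm learns.* Fix $i$. Condition on the algorithm's randomness, all oracle coins, and all $a_j$ with $j\ne i$. Consider a modified run in which $\hat a_i$ is always zero. It observes $a_i$ only through at most $Q$ adaptively chosen inner products. Let $E_i$ be the span of their directions.

Orthonormalize these directions as they arrive. By rotational invariance, the unobserved component of $a_i$ is at every step conditionally uniform on a sphere in the orthogonal complement. It thus has conditional mean zero. If we pad to $Q$ directions, the observed coordinates have the law of the first $Q$ coordinates of $a_i$. Hence $\mathbb E\|\mathrm{Proj}_{E_i}a_i\|^2\le s^2Q/n$.

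The event that $a_i$ is never revealed is determined by the coins and the modified run. On this event the two runs coincide. Define $\bar a_i=\mathrm{Proj}_{E_i}a_i$ on this event, and $\bar a_i=a_i$ otherwise. Then $\mathbb E\langle a,\hat x\rangle=\mathbb E\langle\bar a,\hat x\rangle$. The expected number of revealed vectors is at most $\pi Q$, so

$$\mathbb E\|\bar a\|^2\le s^2(\pi Q+kQ/n)\le ks^2/4.$$

*The error.* With $r=(\mathbb E\|\hat x\|^2)^{1/2}\le D/2$, Cauchy–Schwarz gives

$$\mathbb Ef(\hat x)\ge-\frac G2r+\frac\alpha2r^2\ge-\Psi(G/2)\ge-\frac12\Psi(G).$$

The last step uses convexity of $\Psi$ and $\Psi(0)=0$. The average error is at least $2\epsilon$, so the algorithm fails on some instance. ∎

### 6.2 Value Noise

Remove from $I$ the indices with $\sigma_i=0$; we may assume that some remain. Suppose that $Q\le\mathcal V_I/C_0$. For $j\in I$, put

$$b_j=\sigma_j\sqrt{\lambda_j},\qquad B=\sum_{j\in I}b_j,\qquad w_j=\frac{20\epsilon b_j}B,\qquad\theta_j=\sqrt{\frac{180w_j}{\lambda_j}}.$$

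Then $\sum_jw_j=20\epsilon$. The definition of $I$ and $\mathcal N\ge C_0$ give $\lambda_j\ge C_0/(\epsilon\mathcal N)$. Hence

$$\|\theta\|^2\le\frac{\epsilon^2\mathcal N}4=\min\Big\{\frac{D^2}4,\frac\epsilon{4\alpha}\Big\}.\tag{6.1}$$

*The instance.* Let $\phi(z)=z^2/2$ for $|z|\le1$, and $\phi(z)=|z|-1/2$ otherwise. The function $\psi(z)=z+\phi(z)$ is convex and 1-smooth, with $0\le\psi'\le2$. Put $K_i=(\lambda_{i+1}-\lambda_i)/180\le L_i/180$ for $i<k$, and $K_k=0$.

For signs $\nu\in\{\pm1\}^I$, define maps on $\mathbb R^I\times\mathbb R$ by

$$g_i(z,t)=\Big(z+\nu_i\theta_i\mathbf e_i,\ \ t+K_i\sum_{j\in I,\,j>i}\theta_j^2\,\psi(z_j/\theta_j)\Big).$$

Here $\mathbf e_i$ is a coordinate vector, and the shift is omitted when $i\notin I$. The map $g_k$ has $t$ fixed at $0$, and $g_1$ returns only its last coordinate.

Each $g_i$ is convex, nondecreasing and $K_i$-smooth. Its Lipschitz constant is at most $\mu_i=1+2K_i\Theta_i$, where $\Theta_i^2=\sum_{j\in I,\,j>i}\theta_j^2$. Since $\sum_{i<j}K_i=\lambda_j/180$,

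$$\sum_iK_i\Theta_i\le\Big(\sum_iK_i\Big)^{1/2}\Big(\sum_iK_i\Theta_i^2\Big)^{1/2}\le\Big(\frac{20\epsilon}{180\epsilon}\Big)^{1/2}=\frac13.$$

Thus $\prod_i\mu_i\le e^{2/3}<2$. Set $c_k=1$ and $c_{i-1}=c_i/\mu_i$, so that every $c_i\in[1/2,1]$. The layers

$$f_i(y)=c_{i-1}g_i(y/c_i)$$

are 1-Lipschitz and $2K_i$-smooth, with $2K_i\le L_i$.

Their Jacobians do not depend on $\nu$ and are returned exactly. For $i\in I$, the value oracle adds $N(0,\sigma_i^2)$ noise to coordinate $i$. All other values are exact.

Take $u(x)=\frac\alpha2\|x\|^2-c_0\sum_jw_jx_j/\theta_j$, which does not depend on $\nu$. Up to an additive constant,

$$f(x)=c_0\sum_{j\in I}w_j\,\phi(x_j/\theta_j+\nu_j)+\frac\alpha2\|x\|^2.$$

By (6.1), the point $(-\nu_j\theta_j)_j$ is feasible and has value at most $\epsilon/8$. Therefore

$$f(x)-f_*\ge\frac14\sum_{j\in I}w_j\mathbf 1\{\nu_jx_j\ge0\}-\frac\epsilon8.\tag{6.2}$$

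*The error.* Draw $\nu$ uniformly, and let $N_j$ be the expected number of calls to layer $j$. Flipping $\nu_j$ affects only that layer's oracle. Each call to it contributes at most $2\theta_j^2/\sigma_j^2$ to the Kullback–Leibler divergence. The chain rule for divergence, Pinsker's inequality and Jensen's inequality give

$$\mathbb P(\nu_j\hat x_j\ge0)\ge\frac12\Big(1-\sqrt{N_j}\,\theta_j/\sigma_j\Big).$$

We have $w_j\theta_j^2/\sigma_j^2=72000\epsilon^2/B^2$, $\sum_jN_j\le Q$ and $\mathcal V_I=B^2/\epsilon$. By Cauchy–Schwarz,

$$\sum_jw_j\sqrt{N_j}\,\frac{\theta_j}{\sigma_j}\le\frac\epsilon B\sqrt{72000\cdot20\epsilon Q}=1200\,\epsilon\sqrt{Q/\mathcal V_I}\le10\epsilon.$$

By (6.2), the average error is at least $(20\epsilon-10\epsilon)/8-\epsilon/8>\epsilon$. This completes the proof of Theorem 3. ∎

## 7 Applications

### 7.1 The Smooth–Nonsmooth Two-Layer Problem

Let $k=2$, with $f_1$ smooth and $f_2$ non-smooth, as in [16, Section 2]. Theorem 2 gives the complexity

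$$\mathcal O\left(\min\Big\{\frac{M^2D^2}{\epsilon^2},\frac{M^2}{\alpha\epsilon}\Big\}+\min\Big\{\frac{M_1^2\sigma_2^2}{\epsilon^2},\frac{L_1\sigma_2^2}\epsilon\Big\}\right).$$

When $\mathcal N\ge C_0$ and $2\in I$, Theorem 3 shows that this is optimal up to an absolute constant.

### 7.2 Deep Compositions with Unit Constants

**Corollary 1.** *Let $M_i=\sigma_i=D=1$ and $\epsilon\le1/C_0$, and assume the composition rule. The minimax total number of calls satisfies the following, with absolute constants.*

*a) Without smoothness, and for $\alpha\in\{0,1\}$, it is $\Theta(k^2/\epsilon^2)$.*

*b) If $L_1=\dots=L_{k-1}=1$ and $\alpha=1$, it is $\Theta(\min\{k^3/\epsilon,\ k^2/\epsilon^2\})$.*

*c) If $L_1=\dots=L_{k-1}=1$ and $\alpha=0$, it is $\Omega(k/\epsilon^2+\min\{k^3/\epsilon,\ k^2/\epsilon^2\})$. The same expression is an upper bound once its first term is multiplied by $\log^3k$.*

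*Proof.* In a), $\lambda_i=1/\epsilon$ for all $i\ge2$, so $\mathcal V_I=\mathcal V=(k-1)^2/\epsilon^2$. In b) and c), $\lambda_i=\min\{i-1,1/\epsilon\}$, so $\mathcal V=\Theta(k^2\min\{k,1/\epsilon\}/\epsilon)$.

In c), $I$ contains every $i\ge2$. In b), it contains every $i>C_0$, so $\mathcal V_I=\Theta(\mathcal V)$ when $k\ge2C_0$. For smaller $k$, the lower bound $k\mathcal N/C_0$ already has the claimed order.

Now apply Theorems 2 and 3, using $k\log^3k=\mathcal O(k^2)$ in a) and b). ∎

## 8 Conclusion

The cost of convex NSCO splits into two parts. Function values are needed only to anchor the layers, and their cost is governed by the curvature outside each noisy layer. After anchoring, each layer needs at most $\mathcal O(\log^3k)$ times as many Jacobian samples as a one-layer problem. This gives the optimal totals $\Theta(k^2/\epsilon^2)$ and $\Theta(k^3/\epsilon)$ of Table 1. It remains open whether the logarithmic factor can be removed when the value noise is small, and whether these depth bounds can be combined with acceleration for fully smooth problems.
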